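# Exact Convergence Rates of the Interval Newton Method at Break Points

Claude

*Autonomous unpublished manuscript*

## 0 Introduction

Interval Newton methods converge quadratically to simple zeros of smooth functions [12]. Minimizers in $l_1$ and $l_\infty$ problems, however, often lie where the gradient jumps across zero. Kearfott [5, §4] observed that slopes of such a gradient stay finite if the center avoids the break point. He gave a formula for them, carried out one Newton step, and suggested that iteration may converge. His rate estimates require a true zero, and we know of no rate at a jump beyond the halving of the width that the midpoint provides.

How fast does the iteration converge, and would a better slope formula make it faster?

These questions are answered here for the univariate midpoint iteration, in exact arithmetic, on small intervals about the break point. Suppose the fraction $p$ of the jump lies below zero, and put $a=2/p$ and $b=2/(1-p)$. The following hold for exact slopes and, with the usual enclosures of the smooth parts, for Kearfott's formula.

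- For almost every starting interval, the convergence factor is
$$T(p)=\exp\left(-\frac{\log a\log b+\mathrm{Li}_2(1-1/a)+\mathrm{Li}_2(1-1/b)-\pi^2/6}{\log\big((a-1)(b-1)\big)}\right),\tag{1}$$
where $\mathrm{Li}_2(z)=\sum_{k\ge1}z^k/k^2$. For example, $T(1/2)\approx0.3618$.
- The worst-case factor $R(p)$ is attained when the midpoints fall to the right and left of the break point in a balanced (Sturmian) pattern. For example, $R(1/2)=(\sqrt{17}-1)/8\approx0.3904$.
- The frequency of this pattern is a devil's staircase in $p$. Outside a set of Hausdorff dimension zero, $R(p)$ is given by an explicit algebraic expression on each step. For uncountably many $p$, no periodic pattern attains it.

Furthermore, no valid slope formula that depends continuously on the interval has a worst-case factor below $R(p)$. This limit concerns the interval Newton step only. Special non-smooth algorithms can be superlinear [8].

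The proofs draw on several known ideas. Convergence rates of search algorithms are obtained by renormalization in [13], and explicit invariant densities for maps with two fractional linear branches appear in [14]. Our argument that balanced patterns are extremal follows Hajek [3] and uses the convex extension of Lovász [9].

Sturmian patterns and devil's staircases are known for the *largest* growth rate of certain matrix products [2, 4, 7, 11]. Here the *smallest* growth rate is needed, which is also known not to be periodically attained in general [1, 2]. The closest result is that of McShane and Rivin [10] on shortest curves on a punctured torus. It does not cover our matrices, whose commutator has trace $3/2$. Also, $p$ changes the projective action of both matrices, whereas the parameter in [4, 11] only rescales one of them.

First, the required properties of slopes are listed. An example is then given. Third, the convergence theory is developed. Finally, the worst-case rate is extended to $l_1$-regularized problems in $\mathbb R^n$, and jumps are contrasted with continuous kinks.

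## 1 Slopes at a Break Point

### 1.1 Required Properties

**Assumption 1** *The function $g$ equals $g_-$ where $s<0$ and $g_+$ where $s\ge0$, that is, $g=\chi(s,g_-,g_+)$. The functions $s,g_-,g_+$ are $C^2$ near $x^*$, and*
$$s(x^*)=0,\qquad s'(x^*)>0,\qquad g_-(x^*)<0<g_+(x^*).$$

Put $J=g_+(x^*)-g_-(x^*)$ and $p=-g_-(x^*)/J$. Then $a,b>2$ and $1/a+1/b=1/2$. Write
$$\boldsymbol x=[x^*-L,\ x^*+U],\qquad U,L>0,$$
with width $w=U+L$ and midpoint $\check x=x^*+(U-L)/2$. All widths are assumed sufficiently small.

A slope extension assigns a bounded interval $\mathbf S=[\underline S,\overline S]$ to each such $\boldsymbol x$ with $U\ne L$.

- It is *valid* if $\mathbf S$ contains $(g(x)-g(\check x))/(x-\check x)$ for all $x\in\boldsymbol x\setminus\{\check x\}$.
- It is *continuous* if $\overline S$ is continuous in $(U,L)$ for $U\ne L$.
- It is *sharp* if it is valid, $\underline S$ is bounded, and, on each of the sectors $U>L$ and $U<L$, the product $|\check x-x^*|\,\overline S$ is Lipschitz in $(U,L)$ with limit $J$ at the origin.

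The interval Newton step retains the set
$$\{x\in\boldsymbol x\mid g(\check x)+\sigma(x-\check x)=0\text{ for some }\sigma\in\mathbf S\}.\tag{2}$$
For sharp extensions this will be seen to be an interval containing $x^*$. For other valid extensions, we follow the component containing $x^*$. A run stops if $\check x=x^*$. The width after $k$ steps is $w_k$.

### 1.2 Two Sharp Extensions

The *exact* extension is the closed hull of the difference quotients. For $\check x>x^*$, the quotient is increasing in $x$ on $\boldsymbol x\cap(-\infty,x^*)$ and bounded elsewhere. Hence
$$\overline S=\frac{g_+(\check x)-g_-(x^*)}{\check x-x^*}.$$
The case $\check x<x^*$ is symmetric, so this extension is sharp.

Formula (25) of [5] is
$$\mathbf S=\mathbf S(g_\pm,\boldsymbol x,\check x)\ \underline\cup\ \frac{\big(\boldsymbol g_+(\boldsymbol x)-\boldsymbol g_-(\boldsymbol x)\big)\,\mathbf S(s,\boldsymbol x,\check x)}{|s(\check x)|},$$
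where $\pm$ is the sign of $s(\check x)$ and $\underline\cup$ is the interval hull. Suppose, as usual, that the enclosures on the right have endpoints that are Lipschitz in $(U,L)$, and that they shrink to points with $\boldsymbol x$.

If $x$ is across the break from $\check x$, then $|s(x)-s(\check x)|\ge|s(\check x)|$. The difference quotient is therefore at most the upper endpoint of the second term. It is also at least $J/(2w)$, which exceeds the lower endpoint of the first term. Thus the formula is valid on small intervals. It is sharp because $(\check x-x^*)/s(\check x)$ is Lipschitz, with limit $1/s'(x^*)$.

## 2 Example – A Univariate Minimax Problem

The example in [5, §4] is $\phi(x)=\max\{2-x^2,x^2\}$. Its derivative jumps from $-2$ to $2$ at $x^*=1$, so $p=1/2$. With exact slopes, a step replaces the endpoint on the side of $\check x$ by $2\check x/(1+\check x)$. In the table, $A$ marks a step that moves the right endpoint and $B$ one that moves the left endpoint.

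| $k$ | step | $\boldsymbol x^{(k)}$ | $w_k$ | $w_k/w_{k-1}$ |
|---|---|---|---|---|
| 0 | | [0.700000, 1.100000] | 4.00E-1 | |
| 1 | B | [0.947368, 1.100000] | 1.53E-1 | 0.38 |
| 2 | A | [0.947368, 1.011704] | 6.43E-2 | 0.42 |
| 3 | B | [0.989662, 1.011704] | 2.20E-2 | 0.34 |
| 4 | A | [0.989662, 1.000342] | 1.07E-2 | 0.48 |
| 5 | B | [0.997494, 1.000342] | 2.85E-3 | 0.27 |
| 6 | B | [0.999458, 1.000342] | 8.83E-4 | 0.31 |
| 7 | B | [0.999949, 1.000342] | 3.91E-4 | 0.44 |
| 8 | A | [0.999949, 1.000073] | 1.23E-4 | 0.31 |

The ratios do not settle, but their geometric mean $0.364$ is already close to $T(1/2)$.

## 3 Convergence Theory

Assumption 1 is in force throughout this section. The positive constants $C$ and $c$ do not depend on the run or on the number of steps.

### 3.1 Reduction to Matrix Products

Let the extension be valid and $U>L$. A point $x<\check x$ of $\boldsymbol x$ belongs to (2) exactly when $g(\check x)/(\check x-x)\in\mathbf S$. This quotient is at least $2g(\check x)/w$. It therefore exceeds $\underline S$, since $\mathbf S$ contains a slope of $g_+$. So the retained points to the left of $\check x$ form the interval
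$$[x^*-L,\ \check x-g(\check x)/\overline S].$$
The point $\check x$ is not retained. A point to its right needs a slope at most $-2g(\check x)/w$, which a sharp extension does not contain.

Comparing $\overline S$ with its exact value, and arguing symmetrically for $U<L$, gives the step
$$(U',L')=\begin{cases}\big((U-L)/\tilde a,\ L\big)&\text{if }U>L,\\ \big(U,\ (L-U)/\tilde b\big)&\text{if }U<L,\end{cases}\tag{3}$$
with $2<\tilde a\le a+Cw$ and $2<\tilde b\le b+Cw$. For a sharp extension, $\tilde a$ and $\tilde b$ are Lipschitz in $(U,L)$, with limits $a$ and $b$. The iteration is thus a weighted Euclidean algorithm, and $w_k\le2^{-k}w_0$.

In the limit, the inverses of the two branches act on the column $(U,L)^T$ by
$$A=\begin{pmatrix}a&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\1&b\end{pmatrix}.$$
The *itinerary* of a run is its sequence of letters $A,B$. A word $u$ is identified with its matrix product. Let $\|u\|$ be the sum of the entries, and let $E(u)=\log\|u\|$.

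Let $t=\xi_2/\xi_1$, where $\xi=(1,1)u$. Appending $A$ or $B$ to $u$ changes $t$ to
$$(1+t)/a\qquad\text{or}\qquad bt/(1+t).\tag{4}$$
Both maps preserve $[t_0,t_1]=[1/(a-1),\,b-1]$, which contains $1$. So both column sums of $u$ are at least $\|u\|/D$, where $D=\max\{a,b\}$. It follows that
$$\|u\|\,\|v\|/D\le\|uv\|\le\|u\|\,\|v\|.\tag{5}$$

**Lemma 1** *Let $u$ consist of the first $k$ letters of a run.*

1. *For a valid extension, $w_k\ge c\,w_0/\|u\|$.*
2. *For a sharp extension, $w_k\le C\,w_0/\|u\|$.*
3. *For a valid continuous extension and each small $w_0$, every sequence that is not eventually constant is the itinerary of a run with initial width $w_0$.*

*Proof.* We have $(U_0,L_0)^T=\tilde u\,(U_k,L_k)^T$, where $\tilde u$ is formed with the actual values $\tilde a,\tilde b$. Since $\prod_i(1+Cw_i)$ is bounded, $\tilde u\le Cu$ entrywise. In the sharp case, also $\tilde u\ge cu$. The bound on the column sums gives parts 1 and 2.

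For part 3, parametrize the starting intervals by $U_0\in(0,w_0)$. We construct nested open intervals $I_k$ on which the first $k$ letters are as prescribed, and on which $U_k/L_k$ is continuous, with limit $0$ at the left end and $\infty$ at the right end.

If the next letter is $A$, take the part of $I_k$ to the right of the last point where $U_k=L_k$. If it is $B$, take the part to the left of the first such point. By (3), the stated properties persist. Both endpoints move inward infinitely often, so $\bigcap I_k\ne\emptyset$. ∎

### 3.2 Balanced Itineraries

#### 3.2.1 An Exchange Inequality

Describe a word of length $n$ by integer *heights* $h=(h_0,\dots,h_n)$, where $h_i-h_{i-1}$ is $1$ if letter $i$ is $A$ and $0$ if it is $B$. Raising an interior height by one, when this is admissible, replaces $BA$ by $AB$. Raising $h_0$ changes an initial $A$ to $B$, and raising $h_n$ changes a final $B$ to $A$.

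Let $z=(z_1,z_2)^T\ge0$ with $z_1+z_2=1$. Then
$$\det\begin{pmatrix}z^TAB\\z^TBA\end{pmatrix}=(1+az_1)(1+bz_2)-ab<0,\qquad \det(ABz,\ BAz)>0.\tag{6}$$
The first inequality holds because $(1/a+z_1)(1/b+z_2)\le(3/4)^2$. For the second, note that $ABz=(y+az_1,\ y)^T$ and $BAz=(y',\ y'+bz_2)^T$ with $y,y'>0$. The corresponding determinants for the two end moves are $4-ab<0$ and $(a+1)(b+1)-1>0$.

Suppose $h_i$ and $h_j$ can both be raised, with $j-i\ge2$. Write the norm of the word as $\xi Y\zeta$, where the row $\xi$ contains the letters up to $i+1$ and the column $\zeta$ contains those from $j$ on. Let $\xi^+$ and $\zeta^+$ be their raised versions. By (6),
$$(\xi^+Y\zeta^+)(\xi Y\zeta)-(\xi^+Y\zeta)(\xi Y\zeta^+)=\det\begin{pmatrix}\xi^+\\ \xi\end{pmatrix}\det Y\,\det(\zeta^+,\zeta)<0.$$
For given $j-i$ there are finitely many $Y$, and the normalized vectors in (6) range over a compact set. Thus there are constants $\delta_k>0$, independent of $n$ and $h$, such that
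$$E(h+e_i)+E(h+e_j)-E(h)-E(h+e_i+e_j)\ge\delta_{j-i}.\tag{7}$$

#### 3.2.2 The Growth Rate at a Given Frequency

For real vectors $y$ with $0\le y_i-y_{i-1}\le1$, define
$$\hat E(y)=\int_0^1E\big(\lfloor y_0+\theta\rfloor,\dots,\lfloor y_n+\theta\rfloor\big)\,d\theta.$$
As $\theta$ runs through a period, each height is raised once. Hence $\hat E$ is continuous, equals $E$ at integer points, and is affine on the cells cut out by the hyperplanes $y_j-y_i\in\mathbb Z$.

An interior wall has $j-i\ge2$. Crossing it at a generic point exchanges the order in which $h_i$ and $h_j$ are raised. The derivative with respect to $y_j-y_i$ then jumps by the left side of (7). So $\hat E$ is convex across every wall, and hence convex. For integers $0<m<k$, the same argument shows that
$$\hat E(y)-\frac{\delta_k}{2}\sum_{i=0}^{n-k}|y_{i+k}-y_i-m|\quad\text{is convex}.\tag{8}$$

The words with heights $\lfloor\theta+i\nu\rfloor$ are called *balanced* of frequency $\nu$. Put
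$$F_n(\nu)=\hat E(0,\nu,\dots,n\nu),\qquad f_n=F_n-F_{n-1}.$$
Deleting the first letter amounts to replacing $\theta$ by $\theta+\nu$. So $f_{n+1}-f_n$ is the mean, over balanced words $\omega_1\cdots\omega_{n+1}$, of
$$\big[E(\omega_1\cdots\omega_{n+1})-E(\omega_1\cdots\omega_n)\big]-\big[E(\omega_2\cdots\omega_{n+1})-E(\omega_2\cdots\omega_n)\big].$$
The two brackets are values of one Lipschitz function of $\log t$. The maps (4) contract $\log t$ by the factor $1-1/D$ on $[t_0,t_1]$. Therefore $|f_{n+1}-f_n|\le C(1-1/D)^n$, and the limit
$$f=\lim f_n=\lim F_n/n$$
exists.

The function $f_n$ is affine between consecutive fractions with denominators at most $n$, and these are at least $n^{-2}$ apart. So the slopes of $f_{n+1}-f_n$ are $O(n^2(1-1/D)^n)$. Summing, the one-sided derivatives satisfy
$$|\partial^\pm f-\partial^\pm f_n|\le C\kappa^n\qquad\text{for some }\kappa<1.\tag{9}$$
These estimates are uniform for $p$ in compact sets. In particular, $f$ is jointly continuous in $(p,\nu)$, and $\partial^\pm f(\nu)$ is continuous in $p$.

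For a reduced fraction $m/k$, let $W_{m/k}$ be the word of length $k$ with heights $\lfloor im/k\rfloor$. Let $\rho$ denote the spectral radius.

**Lemma 2** *The function $f$ is strictly convex, has a corner at every rational in $(0,1)$, and has its minimum at an interior point $\nu(p)$. For reduced fractions, $f(m/k)=k^{-1}\log\rho(W_{m/k})$. Every word $u$ of length $k$ with $m$ letters $A$ satisfies*
$$E(u)\ge k\,f(m/k).\tag{10}$$

*Proof.* Restrict (8) to $y_i=i\nu$, divide by $n$, and let $n\to\infty$. This shows that $f(\nu)-\frac12\delta_k|k\nu-m|$ is convex, which gives the corners and hence strict convexity. The balanced sequences of frequency $m/k$ are the shifts of $W_{m/k}W_{m/k}\cdots$, which gives the value of $f(m/k)$.

Next, $f(1)=\log a$. Since $a>2$,
$$\rho(A^kB)\le\operatorname{tr}(A^kB)=a^k+\frac{a^k-1}{a-1}+b<a^{k+1}$$
for large $k$. So $1$ is not the minimizer, and by symmetry neither is $0$.

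Finally, take the first $n$ letters of each of the $k$ shifts of $uuu\cdots$, with $h_0=0$. The mean of their height vectors is $(im/k)_i$. Convexity of $\hat E$ and (5) give $F_n(m/k)\le nE(u)/k+O(1)$ as $n\to\infty$. This proves (10). ∎

### 3.3 The Worst Case

Define
$$R=R(p)=e^{-f(\nu(p))}.$$
By (10), every word of length $k$ has norm at least $R^{-k}$.

In the other direction, (5) shows that $F_n-\log D$ is superadditive, so $F_n\le nf+\log D$. For each $n$, some balanced word of length $n$ and frequency $\nu(p)$ therefore has norm at most $DR^{-n}$. By (5) and the lower bound for the remaining letters, its prefix of length $k$ has norm at most $D^2R^{-k}$.

A limit of these words is an infinite sequence whose prefixes obey the same bound. Among its first $k$ letters, the number of letters $A$ is within $1$ of $k\nu(p)$, so it is not eventually constant. Combining this with Lemma 1 gives

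**Theorem 3** *Make Assumption 1, and let $w_0$ be sufficiently small.*

1. *For a sharp extension, every run satisfies $w_k\le C\,R(p)^kw_0$.*
2. *For every valid continuous extension, sharp or not, some infinite run of initial width $w_0$ satisfies $w_k\ge c\,R(p)^kw_0$ for all $k$.*
3. *For a sharp extension, if $w_k^{1/k}\to R(p)$, then the proportion of letters $A$ tends to $\nu(p)$.*

Part 3 follows from (10), since the minimizer of $f$ is unique.

**Remark 1** *Since $\|u\|\le2D^k$, Lemma 1 also gives $w_k\ge cD^{-k}w_0$. Thus no infinite run converges superlinearly, for any valid extension.*

### 3.4 Dependence on the Jump

We first show that the slopes of $f$ decrease with $p$. Treat $a$ and $b$ as independent when differentiating. Then $\partial E/\partial\log a=\sum_jG_j$, where $G_j=0$ if letter $j$ is $B$, and otherwise
$$G_j=\frac{a\,\xi_1\zeta_1}{\xi A\zeta}=\frac{a}{a+(\zeta_2/\zeta_1)(1+\xi_2/\xi_1)}.$$
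Here the row $\xi$ contains the letters before $j$, and the column $\zeta$ contains those after $j$.

The mean of $G_j$ over balanced words may be computed with the heights $h_i=\lfloor\theta+(i-j+1)\nu\rfloor$. Fix an irrational $\theta$ and let $\nu$ increase. The heights then change one at a time, in three possible ways.

- A height $h_i$ with $i>j$ rises. By (6), this decreases $\zeta_2/\zeta_1$, since the intervening matrices have positive determinant.
- A height $h_i$ with $i<j-1$ falls. In the same way, this decreases $\xi_2/\xi_1$.
- The height $h_j$ rises. This changes letter $j$ from $B$ to $A$.

Thus $G_j$ is nondecreasing in $\nu$.

Now restrict $p$ and $\nu$ to compact subintervals of $(0,1)$. Blocks of consecutive letters $B$ then have bounded length. A column beginning with $A$ has $\zeta_2/\zeta_1\le1$, so $\zeta_2/\zeta_1$ is always bounded. Hence $G_j\ge c$ whenever letter $j$ is $A$. Between $\nu$ and $\nu'>\nu$, this letter changes for a set of $\theta$ of measure $\nu'-\nu$. So $\partial F_n/\partial\log a$ increases by at least $cn(\nu'-\nu)$.

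Exchanging the two coordinates, $a$ with $b$, and $\nu$ with $1-\nu$ shows that $\partial F_n/\partial\log b$ decreases in $\nu$. As $p$ grows, $\log a$ falls at rate $1/p$ and $\log b$ rises. Integrating in $p$, dividing by $n$, and passing to the limit gives
$$\partial^\pm f(\nu;p')\le\partial^\pm f(\nu;p)-c\,(p'-p)\qquad\text{for }p<p'.\tag{11}$$

**Theorem 4** *The function $\nu(p)$ is continuous and nondecreasing, and maps $(0,1)$ onto $(0,1)$. Each reduced fraction $m/k\in(0,1)$ is taken on an interval of positive length, on which*
$$R(p)=\rho(W_{m/k})^{-1/k}.$$
*Each irrational value is taken exactly once, and the corresponding $p$ form an uncountable set of Hausdorff dimension zero. For these $p$ and a sharp extension, no run with an eventually periodic itinerary has factor $R(p)$.*

*Proof.* Continuity follows from joint continuity of $f$ and uniqueness of its minimizer. From $\|u\|^2\ge\det u$ we obtain
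$$\tfrac12(1-\nu(p))\log b\le\min f\le\log a.$$
So $\nu(p)\to1$ as $p\to1$. By symmetry $\nu(1-p)=1-\nu(p)$, and $\nu$ is onto.

Let $p<p'$ lie in a fixed compact interval, and put $\nu=\nu(p)$ and $\nu'=\nu(p')$. Minimality and (11) give
$$\partial^-f(\nu;p)\le0,\qquad \partial^+f(\nu';p)\ge c\,(p'-p).$$
Convexity then forces $\nu\le\nu'$.

Suppose $[\nu,\nu']$ contains no fraction with denominator at most $n$. Then $f_n$ is affine near this interval, and (9) gives $p'-p\le C\kappa^n$. So an irrational value is taken only once. Moreover, the parameters in the compact interval with irrational $\nu(p)$ are covered by $n^2$ sets of diameter $C\kappa^n$, for every $n$. They therefore have dimension zero.

If $\nu(p)=m/k$, then $\partial^-f\le0\le\partial^+f$ at $m/k$, and one inequality is strict by Lemma 2. By (11) and continuity in $p$, both become strict when $p$ is moved slightly in the appropriate direction. This gives an interval, and Lemma 2 gives $R$ on it. The last assertion follows from part 3 of Theorem 3. ∎

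For example, let $\lambda>\lambda'$ be the eigenvalues of $AB$, which are the roots of $z^2-(a+b+1)z+ab$. Applying Lemma 2 to the words $A(AB)^j$, with $j\to\infty$, gives
$$\partial^+f(1/2)=2\log\frac{a^2+a+b+1-(a+1)\lambda'}{(\lambda-\lambda')\sqrt\lambda}.$$
At $p=0.55$ the fraction is about $11.04/10.88>1$. By symmetry and monotonicity, $\nu(p)=1/2$ and $R(p)=\lambda^{-1/2}$ for $0.45\le p\le0.55$. At $p=1/2$ this equals $(\sqrt{17}-1)/8$.

### 3.5 Almost Every Starting Interval

First consider (3) with $\tilde a=a$ and $\tilde b=b$. It induces a map on $r=U/L$, with inverse branches $r\mapsto ar+1$ and $r\mapsto r/(r+b)$. Substitution shows that $H(r)=\log\big((r+t_0)/(r+t_1)\big)$ satisfies
$$H(ar+1)+H\big(r/(r+b)\big)=H(r)+\text{constant}.$$
Therefore the probability measure
$$d\mu=\frac1Z\left(\frac1{r+t_0}-\frac1{r+t_1}\right)dr,\qquad Z=\log\big((a-1)(b-1)\big),$$
is invariant on $(0,\infty)$. Let $P$ be the resulting law of the itinerary, and let $[u]$ be the set of sequences beginning with $u$.

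In the coordinate $U/(U+L)$, the measure $\mu$ is comparable to length. In this coordinate, $[u]$ corresponds to an interval whose length is $\det u$ divided by the product of the column sums of $u$. Hence
$$c\,\frac{\det u}{\|u\|^2}\le P[u]\le C\,\frac{\det u}{\|u\|^2}.\tag{12}$$
With (5), this gives $P[uv]\ge cP[u]P[v]$. For a shift-invariant set $\Omega$, approximation by cylinders then gives $P(\Gamma\cap\Omega)\ge cP(\Gamma)P(\Omega)$ for every Borel set $\Gamma$. Taking $\Gamma$ to be the complement of $\Omega$ shows that $P$ is ergodic.

Kingman's theorem [6] states that a nonnegative integrable subadditive process over an ergodic system, divided by $k$, converges almost everywhere to the limit of its means. By (5), it applies to $E$. So $E(\omega_1\cdots\omega_k)/k$ tends to a constant $\Lambda$, $P$-almost everywhere.

By the bound on the column sums and invariance of $\mu$, $\Lambda=\int\log(w_0/w_1)\,d\mu$. Since $w=L(1+r)$ and $\log(1+r)$ is integrable,
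$$\Lambda=\int\log\frac{L_0}{L_1}\,d\mu=\int_0^1\log\frac b{1-r}\,d\mu.$$
The identity $-\int_0^1\log(1-r)\,dr/(r+t)=\mathrm{Li}_2(1/(1+t))$ now gives
$$Z\Lambda=\log b\,\big(\log a+\log(1-1/b)\big)+\mathrm{Li}_2(1-1/a)-\mathrm{Li}_2(1/b).$$
Euler's formula $\mathrm{Li}_2(z)+\mathrm{Li}_2(1-z)=\pi^2/6-\log z\log(1-z)$ shows that $e^{-\Lambda}$ is the number $T(p)$ in (1).

Now take any sharp extension, and starting points in a small triangle $U+L<\epsilon$. An $A$ step fixes $L$. On intervals of width at most $w$, its difference quotients in $U$ are at least $(1-Cw)/a$, because $\tilde a$ is Lipschitz. Taking preimages under this step therefore multiplies area by at most $a(1+Cw)$. The same holds for $B$ steps, with $b$.

By Lemma 1, the starting points whose itinerary begins with $u$ are mapped into the triangle $U+L\le C\epsilon/\|u\|$. Since the widths are summable, these starting points have area at most $C\epsilon^2\det u/\|u\|^2$. By (12), this is at most $C\epsilon^2P[u]$.

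Thus every $P$-null set of itineraries comes from a set of area zero. The runs that stop also have area zero, since they come from preimages of the line $U=L$. Lemma 1 now gives

**Theorem 5** *Make Assumption 1, and let the extension be sharp. For Lebesgue almost every sufficiently small starting interval containing $x^*$, the run is infinite and $w_k^{1/k}\to T(p)$.*

## 4 Systems and Continuous Kinks

### 4.1 $l_1$-Regularized Problems

Let $\phi(X)=\psi(X)+\sum_{i\le m}|x_i|$ on $\mathbb R^n$, with $\psi\in C^3$ and $1\le m\le n$. Absolute values that do not vanish at the critical point can be included in $\psi$.

**Assumption 2** *For $i\le m$, $x_i^*=0$ and $|\partial_i\psi(X^*)|<1$. For $i>m$, $\partial_i\psi(X^*)=0$. The Hessian $Q$ of $\psi$ at $X^*$ in the last $n-m$ variables is nonsingular.*

Put $p_i=(1-\partial_i\psi(X^*))/2$ and $g=\operatorname{diag}(I,Q^{-1})\nabla\phi$. Consider boxes $\boldsymbol X\ni X^*$ with $0$ interior to $\boldsymbol x_i$ for $i\le m$, and let $w$ be the largest width.

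Take a slope matrix of the smooth part of $g$ that is continuous in $\boldsymbol X$ and within $O(w)$ of its Jacobian at $X^*$. Add $[0,2]/|\check x_i|$ to diagonal entry $i$, for $i\le m$, and call the result $\mathbf S$. Update all components simultaneously, using extended division:
$$\boldsymbol x_i\leftarrow\boldsymbol x_i\cap\Big(\check x_i-\Big(g_i(\check X)+\sum_{j\ne i}\mathbf S_{ij}(\boldsymbol x_j-\check x_j)\Big)\Big/\mathbf S_{ii}\Big).\tag{13}$$
The run stops if $\check x_i=0$ for some $i\le m$.

**Theorem 6** *Make Assumption 2, let $w_0$ be sufficiently small, and put $R_*=\max_{i\le m}R(p_i)$. Over all runs of (13) with initial width $w_0$ that last $k$ steps,*
$$c\,R_*^kw_0\le\sup w_k\le C\,R_*^kw_0.$$

*Proof.* For $i\le m$, the numerator in (13) is $\partial_i\psi(X^*)\pm1+O(w)$. The derivation of (3) therefore applies to component $i$, with parameter $p_i$ and errors $O(w)$ in $\tilde a$ and $\tilde b$. In particular, the largest width $v_k$ of these components is at most $2^{-k}w_0$.

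For $i>m$, the function $g_i$ is smooth and vanishes at $X^*$, so $x_i^*$ is retained. The lower right block of $\mathbf S$ is $I+O(w)$, so
$$w_{k+1}\le C(v_k+w_k^2).$$
Hence $w_k\le C2^{-k}w_0$, and the errors are summable. The proof of Lemma 1 and (10) give $v_k\le CR_*^kw_0$. The displayed recursion then gives the upper bound.

For the lower bound, prescribe for each $i\le m$ the first $k$ letters of the slow sequence of §3.3 for $p_i$. Choose trial values for all the $\tilde a,\tilde b$, in small fixed closed intervals about their limits. Multiplying backward from $(1,1)^T$ and scaling to initial width $w_0$ defines the first $m$ components at every step.

Compute the other components forward by (13), from fixed initial intervals of width $w_0$. Then compute the actual values $\tilde a,\tilde b$ for the resulting boxes. They depend continuously on the trial values and lie within $O(w_0)$ of their limits. Brouwer's theorem gives a fixed point, which is a true run with the prescribed letters. The proof of Lemma 1 gives $w_k\ge cR_*^kw_0$ for this run. ∎

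Jumps across hypersurfaces other than coordinate hyperplanes are not treated here.

### 4.2 Continuous Kinks

At a zero where $g$ is continuous but $g'$ jumps, a linear factor near $0.33$ was observed in [5, §2] with crude slopes. It was remarked there that sharper slopes would help. In contrast to Remark 1, they change the order of convergence.

Let $g$ be piecewise $C^2$ near a zero $x^*=0$, with nonzero one-sided derivatives of the same sign. Let $g_0$ be its piecewise linear part at $0$. Suppose $\mathbf S$ is valid and within $O(w)$ of the exact extension, and allow $U$ or $L$ to vanish.

The difference $g-g_0$ has Lipschitz constant $O(w)$ on $\boldsymbol x$. So the Newton image is within $O(w^2)$ of the image for $g_0$ with exact slopes. That image is the interval between $0$ and $y-g_0(y)/\sigma$, where $y$ is the endpoint across the kink from $\check x$ and $\sigma$ is the secant slope from $\check x$ to $y$. Since $|y|=\min\{U,L\}$,
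$$\min\{U',L'\}\le Cw^2,\qquad w'\le C\big(\min\{U,L\}+w^2\big).$$
Applying these in two consecutive steps gives

**Theorem 7** *Let $g$ be continuous and piecewise $C^2$, with a zero at which the one-sided derivatives are nonzero and of the same sign. Let the slope extension be valid and within $O(w)$ of the exact one. Then $w_{k+2}\le Cw_k^2$ on sufficiently small intervals containing the zero, so the R-order is at least $\sqrt2$.*
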